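# A short NP-completeness proof for robust newsboy models with discrete demand scenarios and a budget constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the budget-constrained newsboy model in which the demand and the order quantity of each item come from a finite list. Vairaktarakis showed that maximizing the worst-case profit in this model is NP-hard, using even–odd partition and a separate selling price for each item. We give a simpler proof, from ordinary partition, in which all items have the same four constant prices and two positive demand values. The profit of an item is then $Q-2|Q-d|$, and the reduction follows directly from this formula. The same instances prove that the decision versions of the deviation and relative robustness models are NP-complete. We also show by example that, for interval scenarios, an absolute robust solution need not be deviation robust.

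*Keywords:* Inventory; Newsboy problem; Robust optimization; NP-completeness

## 1. Introduction

In this paper we revisit the complexity of the robust multi-item newsboy model of Vairaktarakis [1]. A retailer divides a budget among several items before their demands are known. The only information about each demand is a set of possible values, either a finite list (a discrete scenario) or an interval. An order is judged by its worst-case profit, regret or relative regret. These are the absolute, deviation and relative robustness criteria of Kouvelis and Yu [2].

Related models fall on both sides of the line of tractability. In [3], the range, mean and mean absolute deviation of each demand are known, and a greedy knapsack rule finds optimal continuous orders. In [4], an expected-profit model with a budget on fixed costs is proved NP-hard by encoding knapsack profits in the prices of the items. For the model considered here, the main complexity result is Theorem 2 of [1]: the absolute robust problem with discrete scenarios is NP-complete. We know of no other proof of that theorem.

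The proof in [1] starts from even–odd partition. It gives item $i$ the demands $a_{2i-1},a_{2i}$ and the revenue $2a_{2i}/a_{2i-1}$. It then computes the robust order quantity of the single-item interval model, shows that this quantity lies between the two demands, and evaluates the worst-case profit on either side of it. The revenues are tuned so that worst-case profit equals expenditure.

We take from [1] the plan of using two demands per item and making worst-case profit linear in expenditure, as well as its values for the cost, salvage and lost sales parameters. Our contribution is to observe that no tuning is needed. If every revenue is 2, errors in the two directions carry the same penalty. The worst demand is then simply the value that was not ordered, and its penalty does not depend on the order. This removes the item-dependent prices, the single-item analysis and the pairing condition of even–odd partition. The only outside result we use is that partition is NP-complete.

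The instances we obtain also settle the two regret models, whose hardness is asserted without proof in [1]. The other theorem of that paper, on interval scenarios, is false as stated, and we give a counterexample and a restricted version that holds.

## 2. Problem formulation and basic results

We use the following notation for items $i=1,\dots,n$.

- $c_i$: unit cost, $c_i>0$,
- $r_i$: unit revenue, $r_i\ge c_i$,
- $s_i$: unit salvage value, $s_i\le c_i$,
- $l_i$: unit penalty for lost sales, $l_i\ge 0$,
- $D(i)$: the scenario, a set of nonnegative demand values,
- $Q_i,d_i$: the order quantity and the demand, both in $D(i)$,
- $W$: the budget.

Item $i$ earns $(r_i-c_i+l_i)Q_i-l_id_i$ if $Q_i\le d_i$, and $(r_i-s_i)d_i-(c_i-s_i)Q_i$ otherwise. With $x^+=\max\{x,0\}$, the two cases combine in the standard form

$$
\pi_i(Q_i,d_i)=(r_i-c_i)Q_i-l_i(d_i-Q_i)^+-(r_i-s_i)(Q_i-d_i)^+. \tag{1}
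$$

An order $Q\in D(1)\times\dots\times D(n)$ is *feasible* if $\sum_i c_iQ_i\le W$. The demand vector ranges over the same product set, so the worst case of a sum over items is the sum of the worst cases. The three models of [1] therefore optimize the following objectives over feasible orders:

$$
\text{(AR)}\qquad \text{maximize}\quad P(Q)=\sum_{i=1}^n\ \min_{d\in D(i)}\pi_i(Q_i,d),
$$

$$
\text{(DR)}\qquad \text{minimize}\quad \Delta(Q)=\sum_{i=1}^n\ \max_{d\in D(i)}\bigl(\pi_i(d,d)-\pi_i(Q_i,d)\bigr),
$$

$$
\text{(RR)}\qquad \text{minimize}\quad R(Q)=\sum_{i=1}^n\ \max_{d\in D(i)}\frac{\pi_i(d,d)-\pi_i(Q_i,d)}{\pi_i(d,d)}.
$$

For RR we assume that $r_i>c_i$ and that all demands are positive, so that the denominators are positive.

The suffix DS indicates that each $D(i)$ is an explicit finite list. All data are then rational and written in binary. The decision version asks, for a given threshold $K$, whether some feasible order has $P(Q)\ge K$, $\Delta(Q)\le K$ or $R(Q)\le K$, respectively.

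Our reductions use the prices

$$
r_i=2,\qquad c_i=1,\qquad s_i=0,\qquad l_i=2, \tag{2}
$$

for which (1) becomes

$$
\pi_i(Q_i,d)=Q_i-2\,|Q_i-d|. \tag{3}
$$

Section 3 treats discrete scenarios and Section 4 interval scenarios. Section 5 summarizes the results. Proofs are in Appendix A.

## 3. Discrete demand scenarios

### 3.1. NP-hardness result

We reduce from partition, which is NP-complete (see [5] and [6, problem SP12]).

**Input:** Positive integers $a_1,\dots,a_n$ with sum $A$.

**Output:** "Yes" iff $\sum_{i\in I}a_i=A/2$ for some $I\subseteq\{1,\dots,n\}$.

**Theorem 1.** *The decision version of AR–DS is NP-complete. It remains so when every item has the prices (2) and every scenario consists of two positive integers.*

This contains Theorem 2 of [1]. The idea is that, by (3), an item whose two demands are $a_i$ apart has worst-case profit $Q_i-2a_i$, whichever of them is ordered. The retailer therefore wants to spend as much as possible, and spending the budget exactly amounts to solving partition.

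The prices (2) give the shortest calculation, but many others would serve.

**Proposition 1.** *Fix rational prices $r\ge c\ge s$ and $l\ge0$, with $c>0$, common to all items. With two demand values per item, the decision version of AR–DS is NP-complete if $l>c-s$, and is solvable in polynomial time otherwise.*

### 3.2. Deviation and relative robustness

For the two regret objectives we keep the items and the budget used for Theorem 1, and change only the threshold.

**Theorem 2.** *The decision versions of DR–DS and RR–DS are NP-complete, even when every item has the prices (2) and every scenario consists of two positive integers.*

## 4. Interval demand scenarios

Now let $D(i)=[\underline D_i,\overline D_i]$. Theorem 1 of [1] states that an optimal order for AR is also optimal for DR. The next example shows that this can fail, even when the budget is binding.

**Example.** Take $W=5$ and two items with $r_i=2$, $c_i=1$ and $s_i=0$. Let $l_1=2$, $D(1)=[1,5]$, $l_2=1$ and $D(2)=[1,7]$. Since $\pi_i$ is concave in $d$ and $\pi_i(d,d)$ is linear, the worst demands are endpoints, and

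$$
P(Q)=\min\{3Q_1-10,\ 2-Q_1\}+\min\{2Q_2-7,\ 2-Q_2\},
$$

$$
\Delta(Q)=\max\{15-3Q_1,\ Q_1-1\}+\max\{14-2Q_2,\ Q_2-1\}.
$$

For a feasible order, the second term of $P$ is at most $2Q_2-7\le 3-2Q_1$. Hence

$$
P(Q)\le\min\{Q_1-7,\ 5-3Q_1\}\le-4,
$$

and $P(Q)=-4$ exactly at $Q=(3,2)$. This order is thus the unique absolute robust solution. It is not deviation robust, because $(4,1)$ is feasible and $\Delta(4,1)=15<16=\Delta(3,2)$.

The two criteria do agree on orders that satisfy

$$
(r_i-s_i)(Q_i-\underline D_i)\le l_i(\overline D_i-Q_i),\qquad i=1,\dots,n. \tag{4}
$$

When $r_i-s_i+l_i>0$, this says that $Q_i$ does not exceed the single-item absolute robust quantity of [1]. The order $(4,1)$ in the example violates (4).

**Proposition 2.** *For interval scenarios, every order satisfying (4) has $P(Q)+\Delta(Q)=\sum_i(r_i-c_i)\overline D_i$. Consequently, AR and DR have the same optimal orders when both are restricted by (4).*

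## 5. Conclusion

With discrete scenarios, the robust newsboy models of [1] are already hard when all items have the same prices and two possible demands. For the absolute criterion, this follows in a few lines from identity (3). Table 1 collects the complexity results.

**Table 1.** Decision problems with common prices and two demand values per item

| Objective | Prices | Complexity | Result |
|---|---|---|---|
| Absolute | (2) | NP-complete | Theorem 1 |
| Absolute | fixed, $l>c-s$ | NP-complete | Proposition 1 |
| Absolute | fixed, $l\le c-s$ | Polynomial | Proposition 1 |
| Deviation | (2) | NP-complete | Theorem 2 |
| Relative | (2) | NP-complete | Theorem 2 |

## Appendix A

**Proof of Theorem 1.** The problem is in NP, since the cost and the value $P(Q)$ of an order can be computed by scanning the lists $D(i)$.

Given an instance of partition, choose an integer $M>A$, say $M=3A^2$. Take $n$ items with the prices (2), and set

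$$
D(i)=\{M-a_i,\ M\},\qquad W=nM-A/2,\qquad K=W-2A.
$$

These data can be computed in polynomial time. By (3), the worst demand for item $i$ is the value that was not ordered, which lies at distance $a_i$ from $Q_i$. Hence

$$
P(Q)=\sum_i Q_i-2A .
$$

So $Q$ is feasible and has $P(Q)\ge K$ if and only if $\sum_iQ_i=W$. Orders correspond bijectively to subsets $I=\{i:Q_i=M-a_i\}$, and $\sum_iQ_i=nM-\sum_{i\in I}a_i$. This equals $W$ if and only if $\sum_{i\in I}a_i=A/2$. □

**Proof of Proposition 1.** Consider an item with scenario $\{x,x+a\}$, where $a>0$. By (1), its worst-case profit is $(r-c)x-la$ if $x$ is ordered, and $(r-c)x-(c-s)a$ if $x+a$ is ordered. Thus the larger order gains $\gamma a$, where $\gamma=l-(c-s)$. Summing over the items gives

$$
P(Q)=C+\gamma\sum_iQ_i,
$$

where $C$ is independent of $Q$ and computable in polynomial time.

If $\gamma\le0$, ordering the smaller value of every item both minimizes cost and maximizes $P$, so this one order decides the instance. If $\gamma>0$, take the scenarios and the number $W$ from the proof of Theorem 1, with budget $cW$ and threshold $C+\gamma W$. An order is feasible and meets the threshold if and only if $\sum_iQ_i=W$, as before. Membership in NP was shown above. □

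**Proof of Theorem 2.** Both problems are in NP, again by scanning the lists. Use the items and budget from the proof of Theorem 1, with $M=3A^2$. For an order $Q$, let $I=\{i:Q_i=M-a_i\}$ and $S=\sum_{i\in I}a_i$. The order is feasible if and only if $2S\ge A$. It suffices to find, for each objective, a threshold that is met if and only if $2S\le A$.

By (3), $\pi_i(d,d)=d$, and the regret of item $i$ is $d-Q_i+2|Q_i-d|$. This vanishes at $d=Q_i$. At the other demand value it equals $3a_i$ if $i\in I$, and $a_i$ if $i\notin I$. Therefore

$$
\Delta(Q)=3S+(A-S)=A+2S,
$$

and the threshold $2A$ serves for DR–DS.

Dividing each of these regrets by the demand at which it occurs gives

$$
M\,R(Q)=3S+\sum_{i\notin I}\frac{Ma_i}{M-a_i}=A+2S+\varepsilon,
\qquad
\varepsilon=\sum_{i\notin I}\frac{a_i^2}{M-a_i}.
$$

Since $M-a_i\ge2A^2$ and $\sum_ia_i^2\le A^2$, we have $0\le\varepsilon\le\frac12$. As $A$ and $2S$ are integers, $M\,R(Q)\le2A+\frac12$ if and only if $2S\le A$. The threshold $(2A+\frac12)/M$ therefore serves for RR–DS. □

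**Proof of Proposition 2.** In (1), the shortage term is largest at $d=\overline D_i$ and the surplus term is largest at $d=\underline D_i$. At most one of them is nonzero for any $d$. Under (4), the demand $\overline D_i$ therefore minimizes $\pi_i(Q_i,d)$. It also maximizes $\pi_i(d,d)=(r_i-c_i)d$, and hence it maximizes the regret. So the worst-case profit and the worst-case regret of item $i$ add up to $(r_i-c_i)\overline D_i$. Summing over $i$ proves the identity, and the statement about optimal orders follows. □
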